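# On interval-valued bilevel problems with a locally solvable lower level: generic KKT conditions without the bilevel Abadie qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dempe, Gadhi and Ohda obtained a Karush–Kuhn–Tucker rule for interval-valued bilevel problems in which each level minimizes both endpoints of its objective simultaneously. They assume Abadie's condition for the value function reformulation and the closedness of a multiplier cone. We embed any such problem with locally Lipschitz upper-level data and continuous lower-level data in a finite-dimensional family of perturbations. For almost every member of the family, closedness can be dropped, and the rule holds in a strict form for every weighting of the endpoints. Their Abadie condition can be dropped too, provided that the follower's problem is locally solvable, the explicit lower-level constraints satisfy Abadie's condition, and the convexificators give suitable one-sided first-order bounds. For locally Lipschitz semialgebraic data with Lipschitz value functions, the rule is also generically sufficient when it is imposed for both endpoints and all such convexificators. Examples show that neither the exceptional set nor local solvability can be omitted.

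**Mathematics Subject Classification.** 49J52, 90C29, 90C31, 90C46.

**Keywords.** Bilevel optimization, Interval-valued objective, Convexificators, Optimal value function, Genericity.

## 1. Introduction

In a bilevel problem, a leader optimizes over the solutions of a parametric problem solved by a follower. Optimality conditions are often derived by replacing the follower's problem with an inequality involving its optimal value. This inequality violates the classical constraint qualifications, so a substitute has to be assumed. Ye and Zhu [21] introduced partial calmness for this purpose; see also [6]. Other substitutes are conditions of Abadie type [20], directional calmness [1] and, recently, tangential quasinormality [15]. Partial calmness is known to be restrictive [11, 16]. Ke *et al.* [13] proved that it becomes generic, for smooth data and a one-dimensional upper-level variable, once lower-level stationarity conditions are added to the reformulation.

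Interval-valued objectives describe costs for which only bounds are known. Dempe, Gadhi and Ohda [7] studied the problem

$$
(\mathrm{IVP}):\quad \min_{x,y}\ [F_L(x,y),F_U(x,y)]\quad\text{s.t.}\quad G_j(x,y)\le0\ (j\in J),\quad y\in\psi(x).
$$

Here $x\in\mathbb R^{n_1}$, $y\in\mathbb R^{n_2}$, and $\psi(x)$ is the LU-solution set of

$$
(\mathrm{IVP}_x):\quad \min_y\ [f_L(x,y),f_U(x,y)]\quad\text{s.t.}\quad y\in\Xi(x):=\{y: g_i(x,y)\le0\ (i\in I)\}.
$$

The sets $I$ and $J$ are finite and nonempty, and the index $k$ always runs through $\{L,U\}$. Let $V_k(x)\in[-\infty,+\infty]$ and $\psi_k(x)$ be the infimum and the set of minimizers of $f_k(x,\cdot)$ on $\Xi(x)$. Then $\psi(x)=\psi_L(x)\cap\psi_U(x)$. A point of the feasible set $\Omega$ of (IVP) is a *local LU-optimal solution* if it is a local minimizer on $\Omega$ of both $F_L$ and $F_U$. Stability and existence results for such ideal solutions in leader–follower games were recently given in [5].

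The main result of [7], Theorem 14, is a Karush–Kuhn–Tucker (KKT) rule for some weighting of $F_L$ and $F_U$. It assumes an Abadie condition (ACQ) on the implicitly defined set $\Omega$, and the closedness of a cone built from $V_L$ and $V_U$. Theorem 17 of [7] expresses the rule in the initial data. According to the erratum [8], it also requires the graph of $\Xi$ to be convex.

We show that the interval structure can take the place of (ACQ) and closedness. We add linear terms to the four endpoints, a common multiple of $\|y\|^2$ to the follower's endpoints, and a constant to the leader's constraints. For locally Lipschitz $F_k,G_j$ and continuous $f_k,g_i$, the following statements hold for almost every perturbation, simultaneously at all points concerned.

- Closedness is unnecessary. Condition (ACQ) is also unnecessary if the follower's problem is locally solvable, the system $g_i\le0$ satisfies Abadie's condition, and the convexificators are admissible in the sense of Definition 6. In both cases the rule holds for every weighting, with the origin as an interior point (Theorem 13).
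- In the second case, the rule can be written in the initial data without convexity. This needs Lipschitz lower-level data, a locally bounded $\Xi$, and an error bound at the reference parameter only (Theorem 15).
- For locally Lipschitz semialgebraic data with Lipschitz value functions, the rule for both endpoints and all uniform choices of convexificators implies local optimality (Theorem 19). This gives a generic answer to the question on sufficient conditions raised in [7, Sect. 4].

Theorem 16 gives a Fritz John rule for an unperturbed problem whose lower level remains solvable under $n_2$ linearly independent tilts. The generic removal of (ACQ) is false for scalar bilevel problems (Example 17). We know of no earlier result of this kind for (IVP).

The key observation is that tilting two endpoints in opposite directions cannot move a common minimizer. Solvability therefore generically forces uniform sharpness. We combine this with several known ideas. Genericity under linear and right-hand side perturbations goes back to [18], and its semialgebraic form is developed in [9]. Uniform sharp minima were linked to exact penalties in [21]. Almost everywhere calmness was derived from monotonicity by Clarke [3]. Here a quadratic term makes the bilevel feasible set locally monotone in the parameter, so that Clarke's argument applies.

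Section 2 collects the tools. Sections 3 and 4 treat necessary and sufficient conditions, and Section 5 concludes.

## 2. Preliminaries

We write $z=(x,y)\in\mathbb R^n$. Norms are Euclidean, and $\mathbb B$ is the closed unit ball. A ball is *rational* if its centre and its positive radius are rational. For a set $D$, we denote by $\operatorname{conv}D$, $\operatorname{pos}D$, $D^-$ and $\sigma_D$ its convex hull, the convex cone it generates (with the origin), its negative polar cone and its support function. The contingent cone is

$$
T_D(\bar z)=\{d:\ \exists\, t_m\searrow0,\ d_m\to d\ \text{ with }\ \bar z+t_md_m\in D\}.
$$

The Clarke subdifferential [4] is denoted by $\partial^c$. The words "null", "measurable" and "almost every" refer to Lebesgue measure. We repeatedly use that the boundary of a convex set is null.

**Definition 1.** Let $\varphi$ be an extended-real-valued function that is finite at $\bar z$, and let $C$ be nonempty and closed. The set $C$ is an *upper convexificator* (UCF) of $\varphi$ at $\bar z$ if

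$$
\liminf_{t\searrow0}\frac{\varphi(\bar z+td)-\varphi(\bar z)}t\le\sigma_C(d)\quad\text{for all }d.
$$

It is an *upper semi-regular convexificator* (USRCF) if this holds with $\limsup$ [10, 12]. We call $C$ a *uniform convexificator* if it is compact and

$$
\varphi(z)\le\varphi(\bar z)+\sigma_C(z-\bar z)+o(\|z-\bar z\|).
$$

**Remark 2.** By compactness of the unit sphere, a nonempty compact set $C$ is a uniform convexificator exactly when

$$
\limsup_{m\to\infty}\frac{\varphi(\bar z+t_md_m)-\varphi(\bar z)}{t_m}\le\sigma_C(d)\quad\text{whenever }t_m\searrow0,\ d_m\to d. \tag{1}
$$

For locally Lipschitz $\varphi$, one may replace $d_m$ by $d$ in (1). The uniform convexificators are then exactly the bounded USRCFs, and $\partial^c\varphi(\bar z)$ is one of them.

The case $\varepsilon=0$ of the next lemma is [7, Lemma 7].

**Lemma 3.** *Let $C$ be nonempty, compact and convex, let $A$ be a convex cone containing $0$, and let $\varepsilon\ge0$. If $\sigma_C(d)\ge\varepsilon\|d\|$ for all $d\in A^-$, then $\varepsilon\mathbb B\subseteq C+\operatorname{cl}A$. If in addition $\varepsilon>0$, then $0\in\operatorname{int}(C+A)$.*

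*Proof.* The support function of the closed convex set $C+\operatorname{cl}A$ equals $\sigma_C$ on $A^-$ and $+\infty$ elsewhere. This gives the inclusion. The convex set $C+A$ has the same interior as its closure $C+\operatorname{cl}A$. □

**Lemma 4.** *Let $\varphi_\iota,\chi_\iota:A_\iota\to\mathbb R$ be an arbitrary family of pairs of functions on nonempty subsets of a Euclidean space. Let $E$ be the set of vectors $e$ such that, for every $\iota$, the functions*

$$
\varphi_\iota-\langle e,\cdot\rangle\quad\text{and}\quad\chi_\iota+\langle e,\cdot\rangle \tag{2}
$$

*have a common minimizer on $A_\iota$. Suppose that $E\ne\emptyset$, and let $s_\iota$ be any minimizer of $\varphi_\iota+\chi_\iota$.*

1. *The point $s_\iota$ minimizes both functions (2) for every $e\in E$, and $E$ is convex.*
2. *If $e+\delta\mathbb B\subseteq E$, then the value of each function (2) at any $w\in A_\iota$ exceeds its value at $s_\iota$ by at least $\delta\|w-s_\iota\|$.*

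*Proof.* If two functions have a common minimizer, then every minimizer of their sum minimizes both. The sum of the functions (2) does not depend on $e$. Hence $e\in E$ if and only if

$$
\varphi_\iota(w)-\varphi_\iota(s_\iota)\ \ge\ \langle e,w-s_\iota\rangle\ \ge\ \chi_\iota(s_\iota)-\chi_\iota(w)\quad\text{for all }\iota\text{ and }w\in A_\iota.
$$

This proves the first assertion. For the second, take $w\ne s_\iota$ and apply these inequalities to $e\pm\delta(w-s_\iota)/\|w-s_\iota\|$. □

The last lemma is a form of the known representation of a homogeneous function by sublinear majorants; see [2].

**Lemma 5.** *Let $\varphi$ be Lipschitz near $\bar z$ and directionally differentiable at $\bar z$. For every $d$, there is a uniform convexificator $C$ of $\varphi$ at $\bar z$ with $\sigma_C(d)=\varphi'(\bar z;d)$.*

*Proof.* Let $\ell$ be a Lipschitz constant. The set $C:=\{\xi\in\ell\mathbb B:\langle\xi,d\rangle\le\varphi'(\bar z;d)\}$ is nonempty and compact. Since $\varphi'(\bar z;\cdot)$ is positively homogeneous and $\ell$-Lipschitz, the minimax theorem gives

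$$
\sigma_C(v)=\inf_{\tau\ge0}\big\{\tau\varphi'(\bar z;d)+\ell\|v-\tau d\|\big\}\ge\varphi'(\bar z;v),
$$

with equality at $v=d$. Now apply Remark 2. □

## 3. Necessary optimality conditions

The following assumption is in force from now on.

**Assumption 1.** The functions $F_k$ and $G_j$ are locally Lipschitz, and the functions $f_k$ and $g_i$ are continuous.

Let $\bar z=(\bar x,\bar y)\in\Omega$, with active index sets $I(\bar z)$ and $J(\bar z)$. A *choice of convexificators* consists of

- bounded USRCFs $\partial^*F_k$ of $F_k$ at $\bar z$;
- UCFs $\partial^*G_j$, $\partial^*g_i$ and $\partial^*f_k$ at $\bar z$, for $j\in J(\bar z)$ and $i\in I(\bar z)$;
- nonempty sets $\partial^*V_k\subseteq\mathbb R^{n_1}$.

In [7], the sets $\partial^*V_k$ are UCFs of $V_k$ at $\bar x$. Put

$$
\Upsilon:=\bigcup_{i\in I(\bar z)}\partial^*g_i,\qquad D_k:=\partial^*f_k-\partial^*V_k\times\{0\},\qquad \Gamma:=\Upsilon\cup D_L\cup D_U\cup\bigcup_{j\in J(\bar z)}\partial^*G_j.
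$$

For $\lambda\in[0,1]$, put

$$
C_\lambda:=\lambda\operatorname{conv}\partial^*F_L+(1-\lambda)\operatorname{conv}\partial^*F_U,\qquad\Lambda_\lambda:=C_\lambda+\operatorname{pos}\Gamma .
$$

The inclusion $0\in\Lambda_\lambda$ says that there are $\alpha_j,\beta_i,\gamma,\rho\ge0$ with

$$
0\in C_\lambda+\sum_{j\in J(\bar z)}\alpha_j\operatorname{conv}\partial^*G_j+\sum_{i\in I(\bar z)}\beta_i\operatorname{conv}\partial^*g_i+\gamma\operatorname{conv}D_L+\rho\operatorname{conv}D_U. \tag{3}
$$

We distinguish two Abadie conditions:

$$
(\mathrm{ACQ}):\ \ \Gamma^-\subseteq T_\Omega(\bar z),\qquad\qquad(\mathrm{ACQ}_g):\ \ \Upsilon^-\subseteq T_{\operatorname{gr}\Xi}(\bar z).
$$

Theorem 14 of [7] gives (3) for some $\lambda$ at a local LU-optimal solution where (ACQ) holds and $\operatorname{pos}\Gamma$ is closed. Condition $(\mathrm{ACQ}_g)$ concerns only the explicit system $g_i\le0$. With gradients as convexificators, it holds for affine $g_i$, and for smooth $g_i$ under the Mangasarian–Fromovitz condition in the joint variable $z$.

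**Definition 6.** A choice of convexificators is *admissible* if $\partial^*G_j$ and $\partial^*f_k$ are uniform convexificators, and $-\partial^*V_k$ is a uniform convexificator of $-V_k$ at $\bar x$. It is *uniform* if, in addition, the sets $\partial^*g_i$ are uniform convexificators.

The sign reflects that $-V_k$ is the function which enters the constraint $f_k-V_k\le0$. If all the functions involved are locally Lipschitz, their Clarke subdifferentials form a uniform choice.

**Definition 7.** The follower's problem is *locally solvable* at $\bar z$, written (LS), if there are a rational closed ball $Y$ with $\bar y\in\operatorname{int}Y$ and a neighborhood $N$ of $\bar z$ with the following property. Whenever $(x,y)\in N$ satisfies all constraints $G_j\le0$ and $g_i\le0$, the functions $f_L(x,\cdot)$ and $f_U(x,\cdot)$ have a common minimizer on $\Xi(x)\cap Y$.

**Remark 8.** Condition (LS) asks only for existence. It always holds when $f_L=f_U$. It also holds if $\psi(x)\ne\emptyset$ for all $x\in\operatorname{dom}\Xi$ near $\bar x$ and $\psi$ is inner semicompact at $\bar x$ [7, Def. 9]. Indeed, $\operatorname{dist}(0,\psi(x))$ is then bounded for these $x$, so a large ball $Y$ works. On the other hand, (LS) allows $\psi(x)$ to be empty arbitrarily near $\bar x$ (Example 14).

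We now introduce the perturbations. Let

$$
\pi=(p_L,p_U,\omega,c),\qquad\omega=(b,a_L,a_U),
$$

where $p_k\in\mathbb R^n$, $a_k\in\mathbb R^{n_2}$ and $b,c\in\mathbb R$. The problem $(\mathrm{IVP}^\pi)$ has the data

$$
F_k^\pi(z):=F_k(z)+\langle p_k,z\rangle,\qquad f_k^\omega(z):=f_k(z)+b\|y\|^2+\langle a_k,y\rangle,\qquad G_j-c,\qquad g_i .
$$

Thus $(\mathrm{IVP}^0)$ is (IVP). In statements about $(\mathrm{IVP}^\pi)$, all the notions above are formed with the perturbed data. The order of the endpoints is never used. On bounded sets it can be restored by adding constants to the upper endpoints, which changes no solution.

Let $G:=\max_jG_j$, and let $V_k^\omega$ be the perturbed value functions. For $z\in\operatorname{gr}\Xi$, put

$$
R^\omega(z):=\sum_k\big(f_k^\omega(z)-V_k^\omega(x)\big)\in[0,+\infty].
$$

The feasible set of $(\mathrm{IVP}^\pi)$ is

$$
\Omega(\omega,c)=\{z\in\operatorname{gr}\Xi:\ G(z)\le c,\ R^\omega(z)=0\}.
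$$

**Lemma 9.** *Let $B$ be a closed ball and let $\Phi$ be continuous. Then $\inf\{\Phi(\pi,z):z\in\Omega(\omega,c)\cap B\}$ is a measurable function of $\pi$ with values in $(-\infty,+\infty]$. If $\Phi$ depends only on $z$, it is a measurable function of $(\omega,c)$.*

*Proof.* Consider the triples $(\omega,z,y')$ with $y'\in\Xi(x)$ and $f_k^\omega(x,y')<f_k^\omega(z)$ for some $k$. They form the intersection of a closed set and an open set, so their projection onto $(\omega,z)$ is $\sigma$-compact. Hence $\{(\omega,c,z):z\in\Omega(\omega,c)\}$ is Borel. The strict sublevel sets of the infimum are therefore projections of Borel sets, and such projections are measurable [14, Thm. 21.10]. Compactness of $B$ excludes the value $-\infty$. □

**Proposition 10.** *For almost every $\pi$ and every local LU-optimal solution $\bar z$ of $(\mathrm{IVP}^\pi)$, there is $\varepsilon_0>0$ such that*

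$$
F_k^\pi(z)\ge F_k^\pi(\bar z)+\varepsilon_0\|z-\bar z\|\quad\text{for both }k\text{ and all }z\in\Omega(\omega,c)\text{ near }\bar z. \tag{4}
$$

*Proof.* Fix a rational closed ball $B$. Let $m_L(\pi)$, $m_U(\pi)$ and $m(\pi)$ be the infima of $F_L^\pi$, $F_U^\pi$ and $F_L^\pi+F_U^\pi$ on $\Omega(\omega,c)\cap B$. By Lemma 9, the set

$$
P:=\{\pi:\ m_L(\pi)+m_U(\pi)=m(\pi)<+\infty\}
$$

is measurable.

Slice $P$ by the parallel affine spaces $\{(p_L-e,p_U+e,\omega,c):e\in\mathbb R^n\}$. On any such space that meets $P$, the function $m$ is constant, while $m_L+m_U$ is concave and at most $m$. The slices are therefore convex.

Let $P^\circ$ be the union of the interiors of the slices, taken in these affine spaces. A point of $P$ lies in $P^\circ$ exactly when, for some integer $\nu\ge1$, its $2n$ translates by $\pm1/\nu$ along the coordinate directions of $e$ lie in $P$. So $P^\circ$ is measurable, and $P\setminus P^\circ$ is null by Fubini's theorem. Discard these null sets for all $B$.

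Now let $\bar z$ be a local LU-optimal solution. Choose $B$ with $\bar z\in\operatorname{int}B$ such that $\bar z$ minimizes both endpoints on $\Omega(\omega,c)\cap B$. Then $\pi\in P$, hence $\pi\in P^\circ$. For every $\pi'$ in the same slice,

$$
F_L^{\pi'}(\bar z)+F_U^{\pi'}(\bar z)=m(\pi)=m_L(\pi')+m_U(\pi').
$$

Thus $\bar z$ is a common minimizer for $\pi'$ too, and the second assertion of Lemma 4 gives (4). □

At the lower level we need sharpness that is uniform in $x$ and in $\omega$. Let $Y\subseteq\mathbb R^{n_2}$ and $B\subseteq\mathbb R^{n_1}\times Y$ be rational closed balls. Put

$$
X_c:=\{x:\ (x,y)\in B\cap\operatorname{gr}\Xi\text{ and }G(x,y)\le c\text{ for some }y\}.
$$

Let $E_c$ be the set of $\omega$ such that, for every $x\in X_c$, the functions $f_L^\omega(x,\cdot)$ and $f_U^\omega(x,\cdot)$ have a common minimizer on $\Xi(x)\cap Y$.

Given a rational number $c_0$ and a rational open ball $O$ in the $\omega$-space, we call $(B,Y,c_0,O)$ *rigid* if there are $\delta>0$ and points $s(x)\in\Xi(x)\cap Y$, $x\in X_{c_0}$, such that

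$$
f_k^\omega(x,y)\ge f_k^\omega(x,s(x))+\delta\|y-s(x)\| \tag{5}
$$

for both $k$ and all $\omega\in O$, $x\in X_{c_0}$ and $y\in\Xi(x)\cap Y$.

**Proposition 11.** *For almost every $(\omega,c)$ and every pair $(B,Y)$ with $\omega\in E_c$, there is a rigid quadruple $(B,Y,c_0,O)$ with $c<c_0$ and $\omega\in O$.*

*Proof.* There are countably many pairs $(B,Y)$, so we fix one. The sets $E_c$ decrease as $c$ increases. They are closed, because each $\Xi(x)\cap Y$ is compact. The function

$$
c^*(\omega):=\sup\{c_0\in\mathbb Q:\ \omega\in E_{c_0}\}
$$

is Borel, so the set $\{(\omega,c):c=c^*(\omega)\}$ is null. If $\omega\in E_c$, then $c\le c^*(\omega)$. Outside this null set, we thus have $\omega\in E_{c_0}$ for some rational $c_0>c$.

Fix a rational $c_0$, and let $E^\circ$ be the union of the balls $O$ for which $(B,Y,c_0,O)$ is rigid. It remains to prove that the closed set $E_{c_0}\setminus E^\circ$ is null.

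Slice $E_{c_0}$ by the affine spaces $\{(b,a_L-e,a_U+e):e\in\mathbb R^{n_2}\}$. Lemma 4, with index $\iota=x\in X_{c_0}$, shows that the slices are convex. If $\omega$ is interior to its slice, the same lemma gives (5) at this $\omega$, with a constant $2\delta>0$ independent of $x$. For $\omega'$ near $\omega$, the function $f_k^{\omega'}-f_k^\omega$ depends only on $y$ and is $\delta$-Lipschitz on $Y$. Hence (5) holds on a neighborhood of $\omega$, with the same $s$ and the constant $\delta$, and so $\omega\in E^\circ$.

Every slice of $E_{c_0}\setminus E^\circ$ therefore lies in the boundary of a convex set. Fubini's theorem completes the proof. □

Inequality (5) says nothing about the follower's choices outside $Y$. These are handled by the quadratic term in the next result, which in particular yields partial calmness.

**Proposition 12.** *For almost every $\pi$ and every local LU-optimal solution $\bar z$ of $(\mathrm{IVP}^\pi)$ satisfying (LS), there are $\varepsilon,\kappa>0$ such that*

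$$
F_k^\pi(z)+\kappa\Delta(z)\ge F_k^\pi(\bar z)+\varepsilon\|z-\bar z\| \tag{6}
$$

*for both $k$ and all $z\in\operatorname{gr}\Xi$ near $\bar z$, where $\Delta(z):=R^\omega(z)+\max\{G(z)-c,0\}$.*

*Proof.* We proceed in four steps.

*Step 1: a direction in which the feasible set grows.* Fix a rigid quadruple $(B,Y,c_0,O)$, with its $s$ and $\delta$. Fix also a rational closed ball $B'$, with centre $(x_0,y_0)$ and radius $r$, such that

$$
B'\subseteq B,\qquad G\le c_0\ \text{ on }B',\qquad y_0+2r\mathbb B\subseteq Y. \tag{7}
$$

Every $(x,y)\in B'\cap\operatorname{gr}\Xi$ then has $x\in X_{c_0}$ and $y\in Y$. Put $\eta:=(1,-2y_0,-2y_0)$. Replacing $\omega$ by $\omega+\tau\eta$ adds $\tau(\|y-y_0\|^2-\|y_0\|^2)$ to both of the follower's endpoints.

Let $\tau\ge0$, let $\omega$ and $\omega+\tau\eta$ belong to $O$, and let $z'=(x,s(x))\in B'$. We claim that

$$
R^\omega(z')\le3r^2\tau\ \text{ and }\ G(z')\le c+\tau\quad\Longrightarrow\quad z'\in\Omega(\omega+\tau\eta,c+\tau). \tag{8}
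$$

By (5), the point $s(x)$ minimizes $f_k^{\omega+\tau\eta}(x,\cdot)$ on $\Xi(x)\cap Y$. For $y\in\Xi(x)\setminus Y$ we have $\|y-y_0\|>2r$, whereas $\|s(x)-y_0\|\le r$. Consequently,

$$
f_k^{\omega+\tau\eta}(x,y)-f_k^{\omega+\tau\eta}(z')\ge-R^\omega(z')+3r^2\tau\ge0,
$$

which proves (8).

By (5), every point of $\Omega(\omega,c)\cap B'$ has the form $(x,s(x))$. So (8) shows that $\Omega(\omega,c)\cap B'$ increases when $(\omega,c)$ moves within $O\times\mathbb R$ in the direction $(\eta,1)$.

*Step 2: the exceptional set.* For $k\in\{L,U\}$ and $q\in\mathbb Q^n$, put

$$
\theta(\omega,c):=\inf\{F_k(z)+\langle q,z\rangle:\ z\in\Omega(\omega,c)\cap B'\}.
$$

Let $Z$ be the set of $(\omega,c)\in O\times\mathbb R$ at which $\theta$ is finite and

$$
\inf_{\nu=1,2,\dots}\ \nu\big[\theta(\omega+\eta/\nu,\,c+1/\nu)-\theta(\omega,c)\big]=-\infty.
$$

This set is measurable by Lemma 9. A line with direction $(\eta,1)$ meets $O\times\mathbb R$ in an interval, on which $\theta$ is nonincreasing by Step 1. By Lebesgue's theorem, $\theta$ has a finite derivative along the line at almost every point of this interval where it is finite. Hence $Z$ is null by Fubini's theorem.

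Suppose that $(\omega,c)\in(O\times\mathbb R)\setminus Z$ and that $\theta(\omega,c)$ is finite. For small $\tau>0$, choose $\nu$ with $\tau\le1/\nu\le2\tau$. Monotonicity then gives $\kappa_0,\tau_0>0$ such that

$$
\omega+\tau\eta\in O\quad\text{and}\quad\theta(\omega+\tau\eta,c+\tau)\ge\theta(\omega,c)-\kappa_0\tau\qquad(0\le\tau\le\tau_0). \tag{9}
$$

There are countably many tuples $(B,Y,c_0,O,B',k,q)$. We discard all $\pi$ whose component $(\omega,c)$ lies in one of the corresponding sets $Z$. We also discard the exceptional sets of Propositions 10 and 11.

*Step 3: growth on the enlarged feasible sets.* Let $\pi$ be a remaining parameter, and let $\bar z$ be as in the statement. By (LS), there is a pair $(B,Y)$ with $\bar z\in\operatorname{int}B$ and $\omega\in E_c$. Proposition 11 provides $c_0$ and $O$. Since $G(\bar z)<c_0$ and $\bar y\in\operatorname{int}Y$, we can choose $B'$ satisfying (7), with $\bar z\in\operatorname{int}B'$, so small that (4) holds on $\Omega(\omega,c)\cap B'$.

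By (4), the point $\bar z$ minimizes $F_k+\langle q,\cdot\rangle$ on this set whenever $\|q-p_k\|\le\varepsilon_0$. Choose $\varepsilon>0$ and finite sets $Q_k\subseteq\mathbb Q^n\cap(p_k+\varepsilon_0\mathbb B)$ with $p_k+\varepsilon\mathbb B\subseteq\operatorname{conv}Q_k$. Take constants $\kappa_0,\tau_0$ for which (9) holds for both $k$ and all $q\in Q_k$.

For $0\le\tau\le\tau_0$ and $z'\in\Omega(\omega+\tau\eta,c+\tau)\cap B'$, we obtain

$$
F_k(z')-F_k(\bar z)+\langle q,z'-\bar z\rangle\ge-\kappa_0\tau\qquad(q\in Q_k).
$$

This inequality is affine in $q$, so it holds for all $q\in p_k+\varepsilon\mathbb B$. Minimizing over this ball gives

$$
F_k^\pi(z')\ge F_k^\pi(\bar z)+\varepsilon\|z'-\bar z\|-\kappa_0\tau. \tag{10}
$$

*Step 4: penalization.* Let $\ell$ be a Lipschitz constant of $G$, $F_L^\pi$ and $F_U^\pi$ on $B'$. Choose $r_1>0$ with $\bar z+2r_1\mathbb B\subseteq B'$, and put

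$$
M:=\max\{1/(3r^2),\,1+\ell/\delta\},\qquad\Delta_0:=\min\{\delta r_1,\,\tau_0/M\}.
$$

Let $z=(x,y)\in\operatorname{gr}\Xi$ with $\|z-\bar z\|\le r_1$.

Suppose first that $\Delta(z)\le\Delta_0$, and put $z':=(x,s(x))$. By (5),

$$
\|z-z'\|\le\Delta(z)/\delta\le r_1\quad\text{and}\quad R^\omega(z')\le R^\omega(z)\le\Delta(z).
$$

In particular, $z'\in B'$ and $G(z')\le c+(1+\ell/\delta)\Delta(z)$. Thus (8) and (10) apply with $\tau=M\Delta(z)$, and they yield

$$
F_k^\pi(z)\ge F_k^\pi(\bar z)+\varepsilon\|z-\bar z\|-\Big(\kappa_0M+\frac{\ell+\varepsilon}{\delta}\Big)\Delta(z).
$$

If $\Delta(z)>\Delta_0$, then (6) holds as soon as $\kappa\ge(\ell+\varepsilon)r_1/\Delta_0$. A sufficiently large $\kappa$ covers both cases. □

We can now prove the main result.

**Theorem 13.** *Under Assumption 1, there is a null set of parameters outside which the following holds. Let $\bar z$ be any local LU-optimal solution of $(\mathrm{IVP}^\pi)$, and take any choice of convexificators at $\bar z$. Suppose that at least one of the following conditions is satisfied:*

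*(a) (ACQ) holds;*

*(b) (LS) and $(\mathrm{ACQ}_g)$ hold, and the choice is admissible.*

*Then*

$$
0\in\operatorname{int}\Lambda_\lambda\quad\text{for every }\lambda\in[0,1]. \tag{11}
$$

*In particular, multipliers satisfying (3) exist for every $\lambda\in[0,1]$.*

*Proof.* Discard the exceptional sets of Propositions 10 and 12. Let $d=(u,w)\in\Gamma^-$. We show that

$$
\sigma_{\partial^*F_k}(d)\ge\varepsilon\|d\|\quad\text{for both }k, \tag{12}
$$

with $\varepsilon>0$ independent of $d$.

In case (a), the direction $d$ is tangent to $\Omega(\omega,c)$ at $\bar z$, and (12) follows from (4) and (1).

In case (b), we have $d\in\Upsilon^-\subseteq T_{\operatorname{gr}\Xi}(\bar z)$. Choose $z_m=(x_m,y_m)=\bar z+t_md_m\in\operatorname{gr}\Xi$ with $t_m\searrow0$ and $d_m\to d$. Since $f_k^\omega(\bar z)=V_k^\omega(\bar x)$, admissibility and (1) give

$$
\limsup_{m\to\infty}\frac{f_k^\omega(z_m)-V_k^\omega(x_m)}{t_m}\le\sigma_{\partial^*f_k}(d)+\sigma_{-\partial^*V_k}(u)=\sigma_{D_k}(d)\le0.
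$$

Likewise, $\limsup_m\,(G_j(z_m)-c)/t_m\le0$ for active $j$, and the inactive constraints remain satisfied for large $m$. Hence $\Delta(z_m)=o(t_m)$. Inserting $z_m$ in (6) and using (1), we obtain (12).

In both cases $\sigma_{C_\lambda}(d)\ge\varepsilon\|d\|$ on $\Gamma^-=(\operatorname{pos}\Gamma)^-$. Lemma 3 gives (11). □

The next example satisfies (b) on an open set of parameters, although the follower's problem is nonconvex and has no solution for some $x$ arbitrarily near $\bar x$. In all examples, $n_1=n_2=1$ and the only upper-level constraint is $x^2-\frac14\le0$. It is inactive at the points considered.

**Example 14.** Let $g_1=-y$, $g_2=y-1$ and

$$
F=[x+y,\ 2x+y+2],\qquad f=[y(1-y)+xy,\ y+1+x^2].
$$

For small $\pi$, put $\bar x:=-b-a_L$. On $[0,1]$, the function $f_U^\omega(x,\cdot)$ is increasing, while $f_L^\omega(x,\cdot)$ is strictly concave with end values $0$ and $x-\bar x$. Hence $\psi(x)=\{0\}$ for $x\ge\bar x$ and $\psi(x)=\emptyset$ for $x<\bar x$. The point $\bar z=(\bar x,0)$ is LU-optimal, and $\psi_L(\bar x)=\{0,1\}$.

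For $x$ near $\bar x$, both endpoints increase on $[0,\frac14]$, so (LS) holds with $Y=[-\frac14,\frac14]$. We have $V_L^\omega(x)=\min\{0,x-\bar x\}$ and $V_U^\omega(x)=1+x^2$. With Clarke subdifferentials, (b) holds and $\operatorname{pos}\Gamma=\{\xi\in\mathbb R^2:\xi_1\le0\}$. Both gradients $\nabla F_k^\pi$ have a positive first component, in agreement with (11).

We next eliminate the value functions from the rule. For locally Lipschitz lower-level data and $y\in\Xi(\bar x)$, put

$$
\mathcal M_k(y):=\Big\{v:\ (v,0)\in\partial^cf_k^\omega(\bar x,y)+\sum_{i\in I(\bar x,y)}\operatorname{pos}\partial^cg_i(\bar x,y)\Big\},
$$

and let $g_+:=\max\{0,\max_ig_i\}$.

**Assumption 2.**

- The functions $f_k$ and $g_i$ are locally Lipschitz, and $\Xi$ is uniformly bounded near $\bar x$.
- For every $y\in\psi_L(\bar x)\cup\psi_U(\bar x)$, there is $\mu_y>0$ such that $\operatorname{dist}(y',\Xi(\bar x))\le\mu_y\,g_+(\bar x,y')$ for all $y'$ near $y$.

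**Theorem 15.** *For almost every $\pi$, the following holds. Let $\bar z$ be a local LU-optimal solution of $(\mathrm{IVP}^\pi)$ at which (LS), $(\mathrm{ACQ}_g)$ and Assumption 2 are satisfied. Let $\partial^*G_j$ and $\partial^*f_k$ be bounded USRCFs. Then (11) holds with*

$$
\partial^*V_k:=\operatorname{conv}\bigcup_{y\in\psi_k(\bar x)}\mathcal M_k(y). \tag{13}
$$

*If $\psi(x)\ne\emptyset$ for all $x\in\operatorname{dom}\Xi$ near $\bar x$, then (LS) need not be assumed, and $\psi_L(\bar x)=\psi_U(\bar x)=\{\bar y\}$.*

*Proof.* Discard the exceptional sets of Proposition 11 and Theorem 13. Let $Y_1$ be a rational closed ball whose interior contains $\Xi(x)$ for all $x$ near $\bar x$. Fix $k$ and put $\bar v:=V_k^\omega(\bar x)$.

The set $\psi_k(\bar x)$ is compact and $f_k^\omega(\bar x,\cdot)$ is Lipschitz on $Y_1$. The error bounds therefore give an open set $N\supseteq\psi_k(\bar x)$ and $\mu_1>0$ such that $f_k^\omega(\bar x,\cdot)+\mu_1g_+(\bar x,\cdot)\ge\bar v$ on $N\cap Y_1$. On the compact set $\{y\in Y_1\setminus N:f_k^\omega(\bar x,y)\le\bar v\}$, the function $g_+(\bar x,\cdot)$ is positive. After increasing $\mu_1$, the inequality thus holds on all of $Y_1$.

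Take $\mu>\mu_1$ and put

$$
h:=f_k^\omega+\mu g_+,\qquad W(x):=\min_{y\in Y_1}h(x,y).
$$

The set of minimizers of $h(\bar x,\cdot)$ on $Y_1$ is exactly $\psi_k(\bar x)$. The function $W$ is locally Lipschitz, $W\le V_k^\omega$ near $\bar x$, and $W(\bar x)=\bar v$. Hence $-\partial^cW(\bar x)$ is a uniform convexificator of $-V_k^\omega$. Theorem 13 gives (11) with these sets $\partial^cW(\bar x)$, one for each $k$, as $\partial^*V_k$.

We now use [17, Thm. 10.13]. It concerns a proper lower semicontinuous function that is level-bounded in $y$, locally uniformly in $x$. It states that, for every limiting subgradient $v$ of the marginal function at $\bar x$, the vector $(v,0)$ is a limiting subgradient of the function at $(\bar x,y)$ for some minimizer $y$. Apply this to $h$ plus the indicator function of $Y_1$. The minimizers are interior to $Y_1$, so taking convex hulls gives

$$
\partial^cW(\bar x)\subseteq\operatorname{conv}\bigcup_{y\in\psi_k(\bar x)}\{v:\ (v,0)\in\partial^ch(\bar x,y)\}.
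$$

By the sum and maximum rules [4, Sect. 2.3], the right-hand side lies in the set (13). Enlarging $\partial^*V_k$ preserves (11).

Under the last hypothesis of the theorem, (LS) holds with $Y=Y_1$. Proposition 11 and (5) then show that each endpoint has a unique minimizer on $\Xi(\bar x)\subseteq Y_1$. □

By Carathéodory's theorem, each element of (13) involves at most $n_1+1$ lower-level solutions. Theorem 15 thus gives the system (5)–(6) of [7, Thm. 17] for every weighting, with Clarke subdifferentials at these solutions. It needs neither (ACQ), nor closedness, nor convexity of $\operatorname{gr}\Xi$. Its remaining hypotheses differ from those of [7, Thm. 17].

The preceding theorems do not decide whether a given parameter is exceptional. For an individual problem, we have the following result.

**Theorem 16.** *Let $\bar z$ be a local LU-optimal solution of (IVP). Take an admissible choice of convexificators such that $(\mathrm{ACQ}_g)$ holds and $\operatorname{pos}\Upsilon$ is closed. Suppose that there is a basis $e_1,\dots,e_{n_2}$ of $\mathbb R^{n_2}$ with the following property. For every $(x,y)\in\operatorname{gr}\Xi$ near $\bar z$ with $G(x,y)\le0$, and every $e\in\{0,e_1,\dots,e_{n_2}\}$, the functions $f_L(x,\cdot)-\langle e,\cdot\rangle$ and $f_U(x,\cdot)+\langle e,\cdot\rangle$ have a common minimizer on $\Xi(x)$.*

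*Then, for every $\lambda\in[0,1]$, there are $\gamma,\alpha_0,\alpha_j\ge0$ with $\alpha_0+\sum_{j\in J(\bar z)}\alpha_j=1$ and*

$$
0\in\alpha_0C_\lambda+\sum_{j\in J(\bar z)}\alpha_j\operatorname{conv}\partial^*G_j+\gamma(\operatorname{conv}D_L+\operatorname{conv}D_U)+\operatorname{pos}\Upsilon.
$$

*In particular, (3) holds for every $\lambda$ if no upper-level constraint is active.*

*Proof.* Put $R:=R^0$, $F_\lambda:=\lambda F_L+(1-\lambda)F_U$ and

$$
H(z):=\max\{F_\lambda(z)-F_\lambda(\bar z),\ G_j(z)\ (j\in J(\bar z))\}.
$$

Then $H$ is locally Lipschitz, $H(\bar z)=0$, and $H\ge0$ on $\operatorname{gr}\psi$ near $\bar z$.

Let $z=(x,y)\in\operatorname{gr}\Xi$ be near $\bar z$. If $G(z)>0$, then $H(z)>0$. Otherwise, pick $s\in\psi(x)$. By Lemma 4, the point $s$ is a common minimizer for each tilt $e_\nu$, whence $|\langle e_\nu,y-s\rangle|\le R(z)$. Since the $e_\nu$ form a basis, $\delta\|y-s\|\le R(z)$ with $\delta>0$ independent of $z$.

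When $R(z)$ is below a small fixed threshold, the point $(x,s)\in\operatorname{gr}\psi$ is near $\bar z$. Then $H(z)\ge-\ell R(z)/\delta$, where $\ell$ is a local Lipschitz constant of $H$. Above the threshold, we use that $H$ is bounded near $\bar z$. We obtain $\gamma>0$ with $H+\gamma R\ge0$ on $\operatorname{gr}\Xi$ near $\bar z$.

By (1) and $(\mathrm{ACQ}_g)$, the support function of the compact convex set

$$
\operatorname{conv}\Big(C_\lambda\cup\bigcup_{j\in J(\bar z)}\partial^*G_j\Big)+\gamma(\operatorname{conv}D_L+\operatorname{conv}D_U)
$$

is nonnegative on $\Upsilon^-$. Lemma 3, with $\varepsilon=0$ and $A=\operatorname{pos}\Upsilon$, concludes the proof. □

Two examples delimit Theorem 13. In both, $g_1=-y-1$, $g_2=y-1$, and gradients serve as convexificators.

**Example 17.** Let

$$
f_L=(y-x)^2,\quad f_U=f_L+1,\qquad F_L=(x-\tfrac12)^2+(y+\tfrac12)^2,\quad F_U=F_L+1.
$$

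Take a small $\pi$ with $p_L=p_U$ and $a_L=a_U$, so that the problem is in effect scalar. Near the origin, the feasible set is the line $y=(2x-a_L)/(2+2b)$. It contains a local LU-optimal solution $\bar z$ close to $0$, and (b) holds there.

The value functions are smooth near $\bar x$, and $\bar z$ is an unconstrained local minimizer of $f_k^\omega-V_k^\omega$. Hence $\Gamma=\{0\}$. Since $\nabla F_k^\pi(\bar z)$ is close to $(-1,1)$, rule (3) fails. So the null set cannot be removed, and Theorem 13(b) has no counterpart for the corresponding family of scalar bilevel problems.

**Example 18.** Let $F=[x,\ x+1]$ and $f=[(y-x)^2,\ 2x^2+2y^2+1]$. For every small $\pi$, the feasible set is the single point determined by

$$
y=\frac{2x-a_L}{2+2b}=-\frac{a_U}{4+2b}.
$$

This point is LU-optimal, the choice is admissible, and $(\mathrm{ACQ}_g)$ holds. As before, $\Gamma=\{0\}$, while both gradients $\nabla F_k^\pi$ are close to $(1,0)$. Rule (3) thus fails on an open set of parameters, and (LS) cannot be deleted from (b).

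## 4. Sufficient optimality conditions

For semialgebraic data, the rule generically characterizes local optimality, without convexity or second-order information.

**Theorem 19.** *Let $F_k,G_j,f_k,g_i$ be locally Lipschitz and semialgebraic. For almost every $\pi$, the following holds. Let $\bar z$ be a feasible point of $(\mathrm{IVP}^\pi)$ such that $V_L^\omega$ and $V_U^\omega$ are finite and Lipschitz on $\operatorname{dom}\Xi$ near $\bar x$. Consider the statements:*

*(i) $\bar z$ is a local LU-optimal solution;*

*(ii) (11) holds for every uniform choice of convexificators;*

*(iii) $0\in\Lambda_0\cap\Lambda_1$ for every uniform choice of convexificators.*

*Then (ii) ⇒ (iii) ⇒ (i). The three statements are equivalent if (LS) holds and*

$$
\{d:\ g_i'(\bar z;d)\le0\ \ (i\in I(\bar z))\}\subseteq T_{\operatorname{gr}\Xi}(\bar z). \tag{14}
$$

*Proof.* A locally Lipschitz semialgebraic function is directionally differentiable, since a bounded semialgebraic function of one variable has one-sided limits. Condition (14) implies $(\mathrm{ACQ}_g)$ for every uniform choice. Hence Theorem 13 gives (i) ⇒ (ii) under (LS) and (14). The implication (ii) ⇒ (iii) is clear.

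Call $z\in\Omega:=\Omega(\omega,c)$ *stationary* if $(F_k^\pi)'(z;d)\ge0$ for both $k$ and all $d\in T_\Omega(z)$. We prove (iii) ⇒ (i) in two steps.

*Step 1: (iii) implies that $\bar z$ is stationary.* For small $r$ and large $\ell$, the function

$$
W_k(x):=\inf\{V_k^\omega(x')+\ell\|x-x'\|:\ x'\in\operatorname{dom}\Xi,\ \|x'-\bar x\|\le r\}
$$

is Lipschitz and semialgebraic, and it agrees with $V_k^\omega$ on $\operatorname{dom}\Xi$ near $\bar x$. Outside $\operatorname{dom}\Xi$ we have $V_k^\omega=+\infty$. So every uniform convexificator of $-W_k$ at $\bar x$ is also one of $-V_k^\omega$.

Let $d=(u,w)\in T_\Omega(\bar z)$. Passing to the limit along a feasible sequence gives, for the active indices,

$$
G_j'(\bar z;d)\le0,\qquad g_i'(\bar z;d)\le0,\qquad(f_k^\omega)'(\bar z;d)-W_k'(\bar x;u)=0.
$$

Apply Lemma 5 to $F_k^\pi,G_j,g_i,f_k^\omega$ in the direction $d$, and to $-W_k$ in the direction $u$. This produces a uniform choice with $d\in\Gamma^-$ and $\sigma_{\partial^*F_k}(d)=(F_k^\pi)'(\bar z;d)$. Pairing the two inclusions in (iii) with $d$ gives $(F_k^\pi)'(\bar z;d)\ge0$ for both $k$.

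*Step 2: for almost every $\pi$, all stationary points are locally LU-optimal.* The parameters for which this fails form a semialgebraic set, by the Tarski–Seidenberg theorem. By Fubini's theorem, it suffices to fix $(\omega,c)$ and prove the claim for almost every $(p_L,p_U)$.

By smooth cell decomposition [19, Chap. 7], the semialgebraic set $\Omega$ is a finite union of $C^2$ cells on which $F_L$ and $F_U$ are $C^2$. Let $S$ be a cell of dimension $m\ge1$. A stationary point $z\in S$ is critical for the restrictions of both $F_k^\pi$ to $S$. Hence

$$
(p_L,p_U)=\big(\xi_L-\nabla_SF_L(z),\ \xi_U-\nabla_SF_U(z)\big),
$$

where $\nabla_S$ is the gradient along $S$, and $\xi_L,\xi_U$ are normal to $S$ at $z$. The triples $(z,\xi_L,\xi_U)$ form a $C^1$ manifold of dimension $m+2(n-m)<2n$. Their image under this $C^1$ map is null, and we discard it.

Only the finitely many cells $\{z\}$ of dimension zero remain. For each of them, discard the pairs in which some $p_k$ lies on the boundary of the convex set

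$$
\{p:\ F_k'(z;d)+\langle p,d\rangle\ge0\ \text{ for all }d\in T_\Omega(z)\}.
$$

If $z$ is stationary for a remaining pair, each $p_k$ is interior to its set. Then $(F_k^\pi)'(z;d)>0$ for all nonzero $d\in T_\Omega(z)$.

Suppose that there were feasible points $z_\nu\to z$ with $F_k^\pi(z_\nu)<F_k^\pi(z)$. A cluster point $d$ of $(z_\nu-z)/\|z_\nu-z\|$ would be a nonzero tangent direction with $(F_k^\pi)'(z;d)\le0$, by Lipschitz continuity. This is impossible, so $z$ is locally LU-optimal. □

**Remark 20.** Suppose, in Theorem 19, that the data are $C^1$ and that $\Xi(x)$ is a compact set independent of $x$. By Danskin's theorem, the directional derivative of $-V_k^\omega$ at $\bar x$ is the support function of $-\partial^cV_k^\omega(\bar x)$. In Step 1, the gradients and the sets $\partial^cV_k^\omega(\bar x)$ then serve for all directions $d$ at once. It is therefore enough to test (iii) on this single choice.

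## 5. Conclusion

For almost every perturbation of an interval-valued bilevel problem satisfying Assumption 1, the KKT rule of [7] needs no closedness assumption and holds strictly for every weighting. For admissible convexificators, the Abadie condition on the bilevel feasible set can be replaced by local solvability of the follower's problem and Abadie's condition for the explicit lower-level constraints. Under the semialgebraic and regularity hypotheses of Theorem 19, the rule generically characterizes local LU-optimality.

The proofs depend on the simultaneous minimization of both endpoints. They do not cover nondominated solutions, for which we leave the corresponding question open.

## References

[1] K. Bai and J.J. Ye, Directional necessary optimality conditions for bilevel programs. *Math. Oper. Res.* **47** (2022) 1169–1191.

[2] M. Castellani, A dual representation for proper positively homogeneous functions. *J. Global Optim.* **16** (2000) 393–400.

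[3] F.H. Clarke, A new approach to Lagrange multipliers. *Math. Oper. Res.* **1** (1976) 165–174.

[4] F.H. Clarke, Optimization and Nonsmooth Analysis. Wiley-Interscience, New York (1983).

[5] U. Deepan, P. Kumam and P. Chaipunya, Stability of ideal Nash equilibrium points in generalized multi-criteria games, interval-valued games, and existence in single-leader–multi-follower problems. Preprint arXiv:2610.41439 (2026).

[6] S. Dempe, J. Dutta and B.S. Mordukhovich, New necessary optimality conditions in optimistic bilevel programming. *Optimization* **56** (2007) 577–604.

[7] S. Dempe, N.A. Gadhi and M. Ohda, On interval-valued bilevel optimization problems using upper convexificators. *RAIRO-Oper. Res.* **57** (2023) 1009–1025.

[8] S. Dempe and N.A. Gadhi, Erratum to: On interval-valued bilevel optimization problems using upper convexificators. *RAIRO-Oper. Res.* **57** (2023) 2519.

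[9] D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis, Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* **26** (2016) 513–534.

[10] J. Dutta and S. Chandra, Convexifactors, generalized convexity, and optimality conditions. *J. Optim. Theory Appl.* **113** (2002) 41–64.

[11] R. Henrion and T. Surowiec, On calmness conditions in convex bilevel programming. *Appl. Anal.* **90** (2011) 951–970.

[12] V. Jeyakumar and D.T. Luc, Nonsmooth calculus, minimality, and monotonicity of convexificators. *J. Optim. Theory Appl.* **101** (1999) 599–621.

[13] R. Ke, W. Yao, J.J. Ye and J. Zhang, Generic property of the partial calmness condition for bilevel programming problems. *SIAM J. Optim.* **32** (2022) 604–634.

[14] A.S. Kechris, Classical Descriptive Set Theory. Springer, New York (1995).

[15] H. Luo, Necessary optimality conditions for bilevel programming using tangential subdifferentials. Preprint arXiv:2609.36948 (2026).

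[16] P. Mehlitz, L.I. Minchenko and A.B. Zemkoho, A note on partial calmness for bilevel optimization problems with linearly structured lower level. *Optim. Lett.* **15** (2021) 1277–1291.

[17] R.T. Rockafellar and R.J.-B. Wets, Variational Analysis. Springer, Berlin (1998).

[18] J.E. Spingarn and R.T. Rockafellar, The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* **4** (1979) 425–430.

[19] L. van den Dries, Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998).

[20] J.J. Ye, Constraint qualifications and KKT conditions for bilevel programming problems. *Math. Oper. Res.* **31** (2006) 811–824.

[21] J.J. Ye and D.L. Zhu, Optimality conditions for bilevel programming problems. *Optimization* **33** (1995) 9–27.
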